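\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\C{\mathbf{C}}
\def\E{\mathbf{E}}
\def\R{\mathbf{R}}
\def\M{\mathbf{M}}
\def\1{\mathbf{1}}
\def\pa{\partial}
\def\de{\delta}
\def\ep{\varepsilon}
\def\ga{\gamma}
\def\si{\sigma}
\def\La{\Lambda}
\def\EE{\mathcal{E}}
\def\GG{\mathcal{G}}
\def\KK{\mathcal{K}}
\def\LL{\mathcal{L}}
\def\QQ{\mathcal{Q}}
\def\UU{\mathcal{U}}
\def\VV{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{Dynamic quantum games with hidden moves:\\
separation against an opponent with quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kolokoltsov's dynamic quantum games the players feed back the filtered state of a continuously observed atom. Computing this state requires the moves of both players. We treat the zero-sum game in which the controller sees only the homodyne record, for a finite-dimensional atom and a finite horizon. The opponent couples the atom, by a Hamiltonian of bounded norm, to a private quantum memory of unlimited size, and collects the light that the detectors miss. We show that this game is governed by a finite-dimensional Isaacs equation on density matrices.

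Under the Gell-Mann detection with efficiency strictly between zero and one, the equation has a classical solution. For initial states of full rank, an exactly optimal control is then given by certainty equivalence: one runs the Belavkin filter against a simulated worst opponent and feeds back the simulated state. For any other homodyne scheme, supplied with a public source of white noise, controls of this kind are optimal up to an arbitrarily small error. In both cases the controller would gain nothing by seeing the opponent's moves, although against an opponent without quantum memory this information can be decisive. For ideal detectors and a pure product initial state, we also prove that the game with hidden moves and quantum memories on both sides has a value, and that $O(1+T+\log(1/\ep))$ qubits suffice for $\ep$-optimal play on a horizon $T$. A tracking game for a qubit is solved explicitly.
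\end{abstract}

\section{Introduction}

Kolokoltsov \cite{Kol} moved quantum games, which go back to Meyer \cite{Meyer}, into real time. Two players act on an atom by Hamiltonians, while the atom is watched by homodyne detectors and its state obeys the Belavkin filtering equation \cite{Bel}. He found that if the coupling operators are the Pauli or Gell-Mann matrices, then the filtered state is a Brownian motion on the projective space with a controlled drift. The corresponding Isaacs equation is therefore nondegenerate. The survey \cite{KolSurv} describes later developments.

This theory rests on an assumption about information. The detectors display a photocurrent, and the filtered state has to be computed from it and from the Hamiltonians that were applied. A single controller knows his own Hamiltonian, and for him the reduction to state feedback is the separation theorem of Bouten and van Handel \cite{BvH}. In a game each player must also know the moves of the other. We show in Section \ref{secfail} that, without this knowledge, a player can lose almost all of the value promised by the equation on pure states.

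Classical control theory suggests that hidden moves make the problem infinite-dimensional. For nonlinear systems the sufficient statistic of a minimax controller is in general a function on the state space \cite{JB}. The certainty equivalence principle, which feeds back a worst-case estimate of the state, is valid only under additional hypotheses \cite{BB}.

Our main finding is that the difficulty disappears when the opponent is allowed to be quantum. We let him couple the atom, with bounded strength, to an arbitrary private quantum system, and we give him the undetected light. He then holds a purification of the atom. His options depend only on its density matrix, and they do so superadditively. For a finite-dimensional atom and a finite horizon, this leads to three results.

First, under the Gell-Mann detection with losses, the value of the game is the classical solution of an Isaacs equation on density matrices. For initial states of full rank, certainty equivalence gives an exactly optimal control, generated by one matrix equation driven by the record (Theorems \ref{thpde} and \ref{thmain}). The required smoothness is proved, not assumed.

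Secondly, for every homodyne scheme, controls of this form approach the value, with an explicit bound for the regularization error. Here the controller needs an auxiliary white noise, which may be public, unless the Gell-Mann detectors are present. For ideal detectors the value equals that of a game with perfect information on two copies of the atom (Theorem \ref{thgen}).

Thirdly, suppose that both players have hidden moves and quantum memories, the detectors are ideal and the initial state is a pure product. Then the game has a value, and a memory of dimension $m$ attains it up to $O(m^{-1/4})$, uniformly in the dimension of the atom and in the detection scheme (Theorem \ref{thtwo}). So this game too is approximated by finite-dimensional Isaacs equations.

The first two results can be read without games. Our opponent is an arbitrary non-Markovian environment with bounded coupling, the noise model used in fault tolerance \cite{TB}, which in addition may react to the record and to the lost light. Thus they solve the problem of worst-case filtering and measurement feedback for this class of environments. The earlier work on robust quantum feedback known to us concerns linear systems \cite{JNP}, risk-sensitive criteria \cite{James,YB}, or stabilization under uncertain Hamiltonians and Lindblad coefficients \cite{LAM,LD}. Against a weaker opponent, for instance a classical one with hidden moves, our value is still guaranteed but need not be the best possible.

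Several ideas are borrowed. The description of an unrestricted quantum adversary through reduced states goes back to Uhlmann's theorem \cite{Uhl} and to Kitaev and Watrous \cite{KW}. For finitely many rounds, Gutoski and Watrous \cite{GW} proved a minimax theorem for quantum strategies and represented them by semidefinite constraints, whose size grows exponentially with the number of rounds. The use of a supporting hyperplane of a convex value by the uninformed player comes from games with incomplete information \cite{AM,CR,Gen}. Estimates for the dimension of an effective reservoir were given in \cite{Luch}. What is new here, to our knowledge, is the Isaacs equation \eqref{eqIs}, the certainty equivalence theorem for it, and the uniform memory bounds in continuous time.

Section \ref{secpre} sets up the model and Section \ref{secfail} gives the counterexample. In Section \ref{secpde} we solve the Isaacs equation, and in Section \ref{secsep} we prove the separation theorem. Section \ref{secgen} passes to arbitrary detectors, Section \ref{secex} contains the solvable model, and Section \ref{sectwo} treats hidden moves on both sides. Open questions are collected in Section \ref{secconc}.

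\section{Prerequisites: filtering in the presence of a quantum opponent}
\label{secpre}

The atom has the Hilbert space $\C^d$, $d\ge2$. Let $\M$ be the space of Hermitian $d\times d$ matrices with the pairing $(P,x)=\tr(Px)$. Let $\M_+$ and $\M_{++}$ be the cones of nonnegative and of positive definite matrices. Operators on one factor of a tensor product are extended by the identity. The letter $C$ denotes constants that do not depend on the controls.

A vector $\chi\in\C^d\otimes\GG$ \emph{purifies} $x\in\M_+$ if $\tr_{\GG}\chi\chi^*=x$. For example, $\sqrt x$, regarded as a vector of $\C^d\otimes\C^d$, purifies $x$. Two purifications of $x$ are related by a partial isometry of the second factors. It can be taken unitary if these factors coincide.

\medskip\noindent
{\bf The detectors.} There are observed channels with coupling matrices $L_1,\dots,L_N$ and lost channels with coupling matrices $R_1,\dots,R_M$. A detector with coupling $L$ and efficiency $\eta$ contributes $\sqrt\eta L$ to the first list and $\sqrt{1-\eta}L$ to the second. The detection is \emph{ideal} if $M=0$. A detector with $L_j=0$ is \emph{idle}: it is a public source of white noise.

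We work under the reference probability, for which the record $Y$ is a standard Brownian motion in $\R^N$. The light lost up to time $t$ is described by the Fock space $L^2(\mathcal F_t^W)$, where $W$ is an independent Brownian motion in $\R^M$.

\medskip\noindent
{\bf The players.} Player I chooses $u$ in a compact metric space $\UU$. This fixes a Hamiltonian $H(u)\in\M$ and a running reward $J(u)\in\M$, both continuous in $u$.

Player II is specified by a real subspace $\QQ\subset\M$ with a basis $\{Q_a\}$ and by a strength $V\ge0$. With a memory $\GG$ he can use the Hamiltonians
\[
\KK(\GG)=\Bigl\{K=\sum_aQ_a\otimes B_a:\ B_a=B_a^* \text{ bounded on }\GG,\ \|K\|\le V\Bigr\}.
\]
These sets are stable under direct sums, and under $K\mapsto w^*Kw$ for contractions $w$ between memories. The games of \cite[Section 6]{Kol} correspond to $M=0$, $H(u)=H_0+uH_1$, $\QQ=\R H_2$ and $\GG=\C$.

Unless stated otherwise, the memory of II is a separable infinite-dimensional space $\EE$. At time $t$ he holds $\EE_t=\EE\otimes L^2(\mathcal F^W_t)\subset\EE_T$. \emph{Controls} are processes $u_t\in\UU$ and $K_t\in\KK(\EE_t)$ that are progressively measurable for the filtration of $Y$. For $K_t$, extended by zero to $\C^d\otimes\EE_T$, measurability is meant in the strong sense.

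\medskip\noindent
{\bf The dynamics.} The joint unnormalized state satisfies the linear Belavkin equation
\begin{equation}
\label{eqchi}
\begin{aligned}
d\chi={}&-\Bigl[iH(u_t)+iK_t+\tfrac12\sum_jL_j^*L_j+\tfrac12\sum_kR_k^*R_k\Bigr]\chi\,dt\\
&+\sum_jL_j\chi\,dY^j_t+\sum_kR_k\chi\,dW^k_t .
\end{aligned}
\end{equation}
Here $\chi_0\in\C^d\otimes\EE$ purifies the initial density matrix $\rho$. For fixed $Y$ we regard $\chi_t$ as a vector of $\C^d\otimes\EE_t$. Thus $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ include the integration over $W$, and $\E$ integrates over $Y$. We write $\|\chi\|_2=(\E\|\chi\|^2)^{1/2}$.

Picard iteration gives a unique solution. The supremum in time of its norm in $\C^d\otimes\EE$ is square integrable in $(Y,W)$, and $\|\chi_t-\chi_s\|_2^2\le C|t-s|$. If $\zeta$ solves \eqref{eqchi} with an additional term $f_t\,dt$, then Ito's formula gives
\begin{equation}
\label{eqenergy}
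\frac{d}{dt}\|\zeta_t\|_2^2=2\,{\rm Re}\,\E\langle\zeta_t,f_t\rangle .
\end{equation}
In particular, \eqref{eqchi} preserves $\|\cdot\|_2$.

Put $\ga_t=\tr_{\EE_T}\chi_t\chi_t^*\in\M_+$. The physical law of the record has the density $\tr\ga_T$, and the conditional state of the atom is $\ga_t/\tr\ga_t$. So the expected payoff, which I maximizes and II minimizes, is
\[
\Pi(u,K)=\E\Bigl[\int_0^T(J(u_t),\ga_t)\,dt+(F,\ga_T)\Bigr],
\]
where $F\in\M$. Put $\kappa=T\max_u\|J(u)\|+\|F\|$. If $\chi$ and $\chi'$ have unit norm $\|\cdot\|_2$, then their payoffs for the same $u$ satisfy
\begin{equation}
\label{eqcont}
|\Pi-\Pi'|\le2\kappa\sup_t\|\chi_t-\chi'_t\|_2 .
\end{equation}

\medskip\noindent
{\bf The two values.} A \emph{strategy} $\beta$ of II assigns a control $\beta[u]$ to each control $u$ without anticipation. This means that, up to null sets, $\beta[u]=\beta[u']$ on $[0,t]$ on the event that $u=u'$ on $[0,t]$. Define
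\[
S^-(\rho)=\sup_u\inf_K\Pi(u,K),\qquad S^+(\rho)=\inf_\beta\sup_u\Pi(u,\beta[u]).
\]
The number $S^-$ is what I can guarantee from the record alone, against an opponent who knows his rule. The number $S^+$ is a value with perfect information: I knows $\beta$, and hence the moves of II and the state $\chi_t$. Clearly $S^-\le S^+$, and neither depends on the purification $\chi_0$.

\medskip
The influence of II on the atom is described by the set of velocities
\[
\VV(x)=\bigl\{\tr_{\GG}\bigl(-i[K,\chi\chi^*]\bigr):\ K\in\KK(\GG)\bigr\},
\qquad \chi\in\C^d\otimes\GG\text{ purifies }x.
\]

\begin{lemma}
\label{lemV}
The set $\VV(x)$ does not depend on $\GG$ or $\chi$. It is compact and consists of traceless matrices. For $x,y\in\M_+$ and $s\ge0$,
\begin{equation}
\label{eqsuper}
\VV(sx)=s\VV(x),\qquad \VV(x)+\VV(y)\subset\VV(x+y).
\end{equation}
Moreover, $|(P,\xi)|\le2V(\tr x)^{1/2}(\tr P^2x)^{1/2}$ for $\xi\in\VV(x)$ and $P\in\M$.
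\end{lemma}

\begin{proof}
The velocity $\xi$ produced by $K$ at $\chi$ is determined by
\begin{equation}
\label{eqvel}
(P,\xi)=\langle\chi,i[K,P]\chi\rangle,\qquad P\in\M.
\end{equation}
Hence $K'$ produces at $w\chi$ the same velocity as $w^*K'w$ produces at $\chi$. This proves the independence, and the choice $\chi=\sqrt x$ gives compactness and homogeneity. If $\chi$ and $\chi'$ purify $x$ and $y$, then $\chi\oplus\chi'$ purifies $x+y$, and $K\oplus K'$ produces the sum of the two velocities. The remaining claims follow from \eqref{eqvel}, by taking $P=\1$ and by the Cauchy--Schwarz inequality.
\end{proof}

Write $\La_jx=L_jx+xL_j^*$ and
\[
\LL x=\sum_{Z\in\{L_j\}\cup\{R_k\}}\bigl(ZxZ^*-\tfrac12Z^*Zx-\tfrac12xZ^*Z\bigr),
\]
with one term for each channel. Apply Ito's formula to $\tr_{\EE}\chi\chi^*$ and integrate over $W$. This is legitimate by the integrability stated above, and it removes the integrals in $dW$. We obtain
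\begin{equation}
\label{eqincl}
d\ga=\bigl(\LL\ga-i[H(u_t),\ga]+\xi_t\bigr)dt+\sum_j\La_j\ga\,dY^j_t,\qquad \xi_t\in\VV(\ga_t).
\end{equation}
In particular, $\tr\ga_t$ is an exponential martingale with a bounded integrand. So all moments of $\sup_t\tr\ga_t$ are bounded uniformly in the controls. Player I does not know $\xi_t$, and hence cannot compute $\ga_t$.

\section{Failure of separation for an opponent without quantum memory}
\label{secfail}

Consider the basic model of \cite{Kol}: a qubit in a pure state, with ideal detection by the Pauli matrices $L_j=\si_j$. Let the Hamiltonian be $(u+v)\si_3$ with $|u|\le U$ and $|v|\le V$, so that the memory of II is $\C$. Let $J=0$ and $F=\si_1$.

\begin{prop}
\label{propfail}
In this game $\lim_{T\to\infty}\lim_{U\to\infty}S^+=\pi/4$ for every $V$. However, if $V\ge\pi/(4T)$, then $S^-\le\sqrt{8\pi/V}$ for every $U$, with or without idle detectors.
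\end{prop}

\begin{proof}
Under the physical law, the Bloch vector is a Brownian motion on the sphere with an added rotation about the third axis \cite[Proposition 3.1]{Kol}. Its third coordinate $z_t$ is a diffusion whose law does not depend on the controls. So the payoff never exceeds the mean of $(1-z_T^2)^{1/2}$.

Given $\beta$, let I wait until the time $T-\pi/(2U)$ and then use the constant control that undoes the current longitude. The noise and player II change the outcome by $O(U^{-1/2}+V/U)$. Hence $S^+$ tends to that mean as $U\to\infty$. As $T\to\infty$, the law of $z_T$ becomes uniform on $[-1,1]$, and the mean tends to $\pi/4$.

Now fix any control $u$, and put $\tau=\pi/(4V)$. Let $\chi$ correspond to $v=0$. Let $\chi^\pm$ correspond to $v=0$ before $T-\tau$ and to $v=\pm V$ afterwards. For $t\ge T-\tau$ put $D_t^\pm=\exp(\mp iV(t-T+\tau)\si_3)$. The process $D^\pm\chi$ solves the same equation as $\chi^\pm$, except that $\si_1$ and $\si_2$ are conjugated by $D^\pm$. By Ito's formula the derivative of $\E\langle\chi^\pm,D^\pm\chi\rangle$ has modulus at most $4$. Therefore
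\[
\|\chi^\pm_T-D^\pm_T\chi_T\|_2^2\le8\tau=2\pi/V .
\]
The matrices $(D^\pm_T)^*\si_1D^\pm_T$ are opposite, so the payoffs of $D^\pm_T\chi_T$ add up to zero. By \eqref{eqcont}, one of the two controls of II gives a payoff at most $2\sqrt{2\pi/V}$.
\end{proof}

\section{The Isaacs equation on density matrices under the special homodyne detection}
\label{secpde}

Write $S'[y]=(\nabla S,y)$, $S''[y,z]$, and so on, for derivatives in $x$. The Isaacs equation of the system \eqref{eqincl} is
\begin{equation}
\label{eqIs}
\frac{\pa S}{\pa t}+DS+h_1(x,\nabla S)+h_2(x,\nabla S)=0,\qquad S(T,x)=(F,x),
\end{equation}
where
\[
DS=S'[\LL x]+\tfrac12\sum_jS''[\La_jx,\La_jx],
\]
\[
h_1(x,P)=\max_{u\in\UU}\bigl\{(J(u),x)+(P,-i[H(u),x])\bigr\},\qquad
h_2(x,P)=\min_{\xi\in\VV(x)}(P,\xi).
\]
By \eqref{eqvel} with $\chi=\sqrt x$, the functions $h_1,h_2$ are continuous on $\M_+\times\M$. On compact sets of $x\in\M_{++}$ they are uniformly Lipschitz in $P$, and Lipschitz in $x$ with a constant $C(1+\|P\|)$.

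In the two main cases, \eqref{eqvel} gives
\begin{align}
h_2&=-V\tr\bigl|\sqrt x\,[H_2,P]\sqrt x\bigr|&&\text{if }\QQ=\R H_2,\ \|H_2\|=1,\label{eqh2a}\\
h_2&=-2V\bigl(\tr x\,\tr P^2x-(\tr Px)^2\bigr)^{1/2}&&\text{if }\QQ=\M.\label{eqh2b}
\end{align}
On pure states \eqref{eqh2a} is the term of player II in \cite{Kol}. But our opponent can make the state mixed, and the equation has to be solved on the whole cone.

Let $G_1,\dots,G_{d^2-1}$ be the Gell-Mann matrices, with $\tr G_jG_k=2\de_{jk}$. They satisfy
\begin{equation}
\label{eqGM}
\sum_jG_jxG_j=2(\tr x)\1-\tfrac2d\,x,\qquad \sum_jG_j^2=\bigl(2d-\tfrac2d\bigr)\1 .
\end{equation}
Call a scheme \emph{special with losses} if, for some $a,b>0$, all the $aG_j$ occur among the observed channels and all the $bG_j$ among the lost ones. The Gell-Mann scheme of \cite{Kol} with any efficiency $\eta\in(0,1)$ is an example. The observed channels make \eqref{eqIs} nondegenerate, and the lost ones keep the state away from the boundary.

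\begin{lemma}
\label{lembdry}
Let the scheme be special with losses, and fix $\ga_0\in\M_{++}$. No solution of \eqref{eqincl} leaves $\M_{++}$. For each $\ep>0$ there is a compact subset of $\M_{++}$ in which every solution stays on $[0,T]$ with probability at least $1-\ep$.
\end{lemma}

\begin{proof}
Up to the exit time,
\[
d\log\det\ga=\tr(\ga^{-1}d\ga)-\tfrac12\sum_j\tr\bigl((\ga^{-1}\La_j\ga)^2\bigr)dt .
\]
The martingale part is $\sum_j2\,{\rm Re}(\tr L_j)\,dY^j$, and $H(u)$ contributes nothing. For an observed channel the two terms $\tr(\ga^{-1}L_j\ga L_j^*)$ cancel and leave a constant. A lost channel contributes a constant and the nonnegative term $\tr(\ga^{-1}R_k\ga R_k^*)$.

Put $q=\tr\ga\,\tr\ga^{-1}$. By \eqref{eqGM}, and by Lemma \ref{lemV} with $P=\ga^{-1}$, the drift is at least $2b^2q-2V\sqrt q-C$. This is bounded below, so
\[
\log\det\ga_t\ge\log\det\ga_0-C(t+|Y_t|).
\]
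Together with the moment bound for $\sup_t\tr\ga_t$, this proves both claims.
\end{proof}

A function is \emph{sublinear} if it is convex and positively homogeneous of degree one.

\begin{theorem}
\label{thpde}
Let the scheme be special with losses. Then \eqref{eqIs} has a unique solution $S\in C^{1,2}([0,T)\times\M_{++})$ that is sublinear in $x$ and satisfies
\begin{equation}
\label{eqbound}
|S(t,x)-(F,x)|\le C(T-t)\tr x
\end{equation}
for some $C$. Its gradient belongs to the parabolic Sobolev spaces $W^{1,2}_{p,\rm loc}$ for all $p<\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: a splitting scheme.} Let $\Phi_h$ be the random positive linear map that solves $d\ga=\LL\ga\,dt+\sum\La_j\ga\,dY^j$ over a time $h$. For continuous functions $f$ of polynomial growth on $\M_+$, put
\begin{align*}
T^0_hf(x)&=\E f(\Phi_hx),\\
T^1_hf(x)&=\max_{u}\bigl\{h(J(u),x)+f(e^{-ihH(u)}xe^{ihH(u)})\bigr\},\\
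T^2_hf(x)&=\inf_{K\in\KK(\EE)}f\bigl(\tr_{\EE}e^{-ihK}\chi\chi^*e^{ihK}\bigr).
\end{align*}
Here $\chi\in\C^d\otimes\EE$ is any purification of $x$. Taking $\chi=\sqrt x$, with $\C^d\subset\EE$, we see that $T^2_hf$ is the infimum of a locally equicontinuous family. So all three operators preserve continuity and polynomial growth.

They also preserve sublinearity. For $T^0_h$ and $T^1_h$ this follows from the linearity of the maps involved. For $T^2_h$, use $\chi\oplus\chi'$, $K\oplus K'$ and $\EE\oplus\EE\cong\EE$ to get $T^2_hf(x+y)\le T^2_hf(x)+T^2_hf(y)$.

The product $T_h=T^0_hT^1_hT^2_h$ is monotone, and it commutes with the addition of $c+c'\tr x$ for constants $c,c'$. For $f_0=(F,\cdot)$ we have $|T_hf_0-f_0|\le Ch\tr x$. Consequently $|T_h^{k+1}f_0-T_h^kf_0|\le Ch\tr x$ for all $k$.

Let $h=T/n$, put $S_h(T-kh,\cdot)=T_h^kf_0$, and interpolate linearly in time. The functions $S_h$ are sublinear, satisfy \eqref{eqbound}, and are Lipschitz in $t$ with the constant $C\tr x$. By convexity they are also uniformly Lipschitz on compact subsets of $\M_{++}$. A subsequence therefore converges locally uniformly to a function $S$ with the same properties.

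Let $\varphi$ be smooth, with bounded second and third derivatives. Taylor's formula gives
\[
T_h\varphi=\varphi+h\bigl(D\varphi+h_1(\cdot,\nabla\varphi)+h_2(\cdot,\nabla\varphi)\bigr)+o(h)
\]
locally uniformly. A locally uniform limit of a monotone consistent scheme is a viscosity solution \cite{BS}; here \eqref{eqbound} allows us to modify a test function away from the point of contact so that the extremum is global. Hence $S$ is a viscosity solution of \eqref{eqIs} in the open cone.

\emph{Step 2: regularity.} Add an observed channel $L_0=\1$. This multiplies $\Phi_hx$ by an independent positive factor of mean one, so the homogeneous functions $S_h$ do not change. Therefore $S$ is also a viscosity solution with $DS$ replaced by $DS+2S''[x,x]$.

The new operator is locally uniformly elliptic. Indeed, $\1$ and the $G_j$ span $\M$, and $G\mapsto Gx+xG$ is an automorphism of $\M$ for $x\in\M_{++}$.

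A uniformly parabolic semilinear equation with smooth coefficients, and with a nonlinearity having the Lipschitz properties of $h_1+h_2$, is classically solvable in a small cylinder for continuous boundary data \cite[Chapter V]{LSU}. By comparison, the solution with the boundary data $S$ equals $S$. Thus $S\in C^{1,2}$. Since $S''[x,x]=0$ by homogeneity, $S$ solves \eqref{eqIs} classically.

The functions
\[
g_i(t,x)=h_i(x,\nabla S(t,x)),\qquad i=1,2,
\]
are now locally Lipschitz in $x$, locally uniformly in $t$. The interior $L^p$ estimates \cite[Chapter IV]{LSU}, applied to difference quotients in $x$, give $\nabla S\in W^{1,2}_{p,\rm loc}$.

This last argument applies to any solution in the stated class. The next section shows that any such solution equals the value of the game, for each initial time. This proves uniqueness.
\end{proof}

\section{Separation and certainty equivalence}
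\label{secsep}

Let $S$ be a solution as in Theorem \ref{thpde}. Choose a Borel maximizer $\hat u(t,x)$ in $h_1(x,\nabla S(t,x))$. Choose a Borel function $\hat k(t,x)\in\KK(\C^d)$ whose velocity $\hat\xi(t,x)$ at $\sqrt x$ attains the minimum in $h_2(x,\nabla S(t,x))$. We take $\hat u$ and $\hat k$ homogeneous of degree zero in $x$.

Player I replaces the unknown velocity in \eqref{eqincl} by $\hat\xi$ and runs the \emph{minimax filter}
\begin{equation}
\label{eqfilter}
d\hat\ga=\bigl(\LL\hat\ga-i[H(\hat u(t,\hat\ga)),\hat\ga]+\hat\xi(t,\hat\ga)\bigr)dt+\sum_j\La_j\hat\ga\,dY^j_t .
\end{equation}

\begin{theorem}
\label{thmain}
Let the scheme be special with losses.

(i) For every $\hat\ga_0\in\M_{++}$, equation \eqref{eqfilter} has a unique strong solution in $\M_{++}$. The control $u_t=\hat u(t,\hat\ga_t)$ satisfies
\begin{equation}
\label{eqguar}
\Pi(u,K)\ge(\nabla S(0,\hat\ga_0),\rho)
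\end{equation}
for every true initial state $\rho$ and every control $K$.

(ii) If $\rho\in\M_{++}$, then
\[
S^-(\rho)=S^+(\rho)=S(0,\rho),
\]
and the control in (i) with $\hat\ga_0=\rho$ is optimal.

(iii) If $\rho$ is singular, then $S^-(\rho)=S^+(\rho)=\lim_{\de\downarrow0}S(0,\rho+\de\1)$. The payoffs guaranteed by the controls with $\hat\ga_0=\rho+\de\1$ tend to this value.
\end{theorem}

We use two classical facts about processes with a bounded drift and a bounded, uniformly nondegenerate diffusion coefficient. If the drift is Borel and the diffusion coefficient is Lipschitz, then the stochastic equation has a unique strong solution \cite{Ver}. Such a process spends no time in space-time null sets, and Ito's formula holds for functions in $W^{1,2}_p$ with large $p$ \cite[Chapter 2]{Kry}.

\begin{proof}
\emph{Step 1: the filter.} By homogeneity, $\hat\rho=\hat\ga/\tr\hat\ga$ solves a closed equation with a bounded Borel drift. Its diffusion fields $\La_j\hat\rho-\hat\rho\tr\La_j\hat\rho$ are smooth. For $\hat\rho\in\M_{++}$ they span the traceless matrices, by Step 2 of the previous proof. So there is a unique strong solution up to the exit from each compact set, and $\tr\hat\ga$ is then found from a linear equation. Since $\hat\ga$ solves \eqref{eqincl}, Lemma \ref{lembdry} shows that the solution is global.

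\emph{Step 2: a submartingale.} Fix $K$, and let $\ga_t$ be the true state, with velocity $\xi_t\in\VV(\ga_t)$. Put $P_t=\nabla S(t,\hat\ga_t)$. We claim that
\begin{equation}
\label{eqsub}
X_t=(P_t,\ga_t)+\int_0^t(J(u_s),\ga_s)\,ds
\end{equation}
is a local submartingale on $[0,T)$.

The gradient $\nabla S$ is homogeneous of degree zero, so $P_t$ is a $W^{1,2}_{p,\rm loc}$ function of the nondegenerate process $\hat\rho_t$. Hence Ito's formula applies to it. Write $x=\hat\ga_t$, $y=\ga_t$ and $cz=-i[H(u_t),z]$, and evaluate all derivatives at $(t,x)$. By the product rule, the drift of $X$ is $I_0+I_1+I_2$, where
\begin{align*}
I_0&=\pa_tS'[y]+S''[y,\LL x]+S'[\LL y]\\
&\quad+\sum_j\Bigl(\tfrac12S'''[y,\La_jx,\La_jx]+S''[\La_jy,\La_jx]\Bigr),\\
I_1&=(J(u_t),y)+S''[y,cx]+S'[cy],\\
I_2&=S''[y,\hat\xi(t,x)]+S'[\xi_t].
\end{align*}
The terms $S''[\La_jy,\La_jx]$ appear because the filter and the true state are driven by the same record.

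Outside a null set of $(t,x)$, which is conical in $x$, the functions $g_1,g_2$ are differentiable in $x$ and \eqref{eqIs} can be differentiated in $x$. The filter spends no time in this null set. At all other points we compare the three terms with derivatives in the direction $y$.

First, $\LL$ and $\La_j$ are linear, so $I_0=(\pa_tS+DS)'[y]$.

Secondly, the function
\[
z\mapsto g_1(t,z)-(J(u_t),z)-(\nabla S(t,z),cz)
\]
is nonnegative and vanishes at $z=x$. Its derivative there is zero, so $I_1=g_1'[y]$.

Thirdly, \eqref{eqsuper} shows that $\hat\xi(t,x)+s\xi_t\in\VV(x+sy)$ for $s\ge0$. Hence
\[
g_2(t,x+sy)\le\bigl(\nabla S(t,x+sy),\ \hat\xi(t,x)+s\xi_t\bigr),
\]
with equality at $s=0$. Differentiating from the right gives $I_2\ge g_2'[y]$.

Adding these relations, we find
\[
I_0+I_1+I_2\ge(\pa_tS+DS+g_1+g_2)'[y]=0,
\]
which proves the claim.

\emph{Step 3: the guarantee.} Sublinearity gives $(\nabla S(t,x),y)\le S(t,y)$ for $y\in\M_{++}$, with equality at $y=x$. By \eqref{eqbound}, therefore,
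\begin{equation}
\label{eqP}
P_t\le F+C(T-t)\1 .
\end{equation}
Let $\tau_n\uparrow T$ localize $X$. Then
\[
(P_0,\rho)\le\E\Bigl[\int_0^{\tau_n}(J(u_s),\ga_s)\,ds+(F,\ga_{\tau_n})+C(T-\tau_n)\tr\ga_{\tau_n}\Bigr].
\]
Dominated convergence gives \eqref{eqguar}. With $\hat\ga_0=\rho\in\M_{++}$, the right side of \eqref{eqguar} is $S(0,\rho)$. So $S^-(\rho)\ge S(0,\rho)$.

\emph{Step 4: a strategy for II.} Let $\rho\in\M_{++}$ and $t_i=ih$. By Lemma \ref{lembdry}, $\ga_{t_i}\in\M_{++}$. So $\chi_{t_i}=w_i\sqrt{\ga_{t_i}}$ for a unique isometry $w_i:\C^d\to\EE_{t_i}$, which depends continuously on $\chi_{t_i}$. On $[t_i,t_{i+1})$ let II use
\[
K_t=w_i\,\hat k(t_i,\ga_{t_i})\,w_i^* .
\]
This defines a strategy $\beta_h$.

Fix $T'<T$ and a compact set as in Lemma \ref{lembdry}. Let $\tau$ be the minimum of $T'$ and the exit time from this set. Put $\bar P_t=\nabla S(t,\ga_t)$. For any control $u$, Ito's formula and \eqref{eqIs} give
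\[
\E\Bigl[S(\tau,\ga_\tau)+\int_0^\tau(J(u_t),\ga_t)\,dt\Bigr]\le S(0,\rho)+\E\int_0^\tau r_t\,dt,
\]
where
\[
r_t=\langle\chi_t,i[K_t,\bar P_t]\chi_t\rangle-\min_{K\in\KK(\EE_T)}\langle\chi_t,i[K,\bar P_t]\chi_t\rangle .
\]
By construction $r_{t_i}=0$. Hence, for $t\in[t_i,t_{i+1})$ with $t\le\tau$,
\[
r_t\le C\bigl(\|\chi_t-\chi_{t_i}\|+\|\bar P_t-\bar P_{t_i}\|\bigr).
\]
We have $\|\chi_t-\chi_{t_i}\|_2^2\le Ch$, and $\nabla S$ is uniformly continuous on the set considered. So the error term tends to zero with $h$, uniformly in $u$.

By \eqref{eqbound} and the moment bound, the left side differs from $\Pi(u,\beta_h[u])$ by at most $C(T-T')+C\,{\rm Prob}(\tau<T')^{1/2}$. By Lemma \ref{lembdry}, this can be made small uniformly in $u$ and $h$. Thus $S^+(\rho)\le S(0,\rho)$, which proves (ii).

\emph{Step 5: singular states.} The normalization $\tr\rho=1$ was not used above. Start the filter at $\rho+\de\1$. By \eqref{eqguar} and \eqref{eqP}, it guarantees
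\[
(P_0,\rho)=S(0,\rho+\de\1)-\de\tr P_0\ge S(0,\rho+\de\1)-C\de .
\]
On the other hand, $\rho+\de\1$ has a purification within $\sqrt{d\de}$ of $\chi_0$. Let II use the strategy computed for that purification. Since \eqref{eqchi} preserves $\|\cdot\|_2$, we get $S^+(\rho)\le S(0,\rho+\de\1)+C\sqrt\de$. These two bounds and $S^-\le S^+$ prove (iii).
\end{proof}

\begin{remark}
The matrix $\hat\ga_t$ need not be close to the true state. Its role is to produce the observable $P_t$, whose mean in the true state bounds the remaining payoff from below, whatever that state is. The proof works because of \eqref{eqsuper}: a quantum opponent could run his actual behaviour and the simulated one in superposition.
\end{remark}

\section{Arbitrary homodyne detections}
\label{secgen}

The special scheme can serve as a vanishing viscosity for any other. Assume one of the following.

(a) The observed channels contain all the $aG_j$, for some $a>0$. This covers the ideal scheme of \cite{Kol}.

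(b) The scheme is arbitrary, but is supplied with $d^2-1$ idle detectors.

Define the \emph{$\ep$-scheme} by adding the lost channels $\ep G_j$. In case (b), also replace the zero couplings of the idle detectors by $\ep G_j$. The $\ep$-scheme is special with losses, and its record has the same dimension as the original one. Let $S_\ep(\rho)$ be its value, given by Theorem \ref{thmain}.

\begin{theorem}
\label{thgen}
Assume (a) or (b), and put $c_0=4\kappa\sqrt{dT}$.

(i) For every $\rho$ we have $S^-(\rho)=S^+(\rho)$, and this value differs from $S_\ep(\rho)$ by at most $c_0\ep$. The minimax filter of the $\ep$-scheme, fed with the actual record, gives a $2c_0\ep$-optimal control if $\rho\in\M_{++}$. For singular $\rho$ the same holds up to an additional loss that vanishes as $\de\to0$, if the filter starts at $\rho+\de\1$.

(ii) If the detection is ideal, then $S^-$ and $S^+$ do not change when the memory of II is reduced to $\C^d$.
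\end{theorem}

Thus, for ideal detectors, a hidden opponent with unlimited memory is equivalent to a visible one who controls the interaction of the atom with a single copy of it.

The following estimate will be used twice. Its proof does not require the atom to be finite-dimensional.

\begin{lemma}
\label{lemcomp}
Let the detection be ideal, and let $\chi$ solve \eqref{eqchi} with $\|\chi_0\|=1$. Let $w_t:\C^m\to\EE$ be adapted partial isometries that change only at a bounded number of stopping times, and put $p_t=w_tw_t^*$. Let $\phi$ solve \eqref{eqchi} with the memory $\C^m$, the same $u$, and the control $w_t^*K_tw_t$. Assume that $w_0\phi_0=\chi_0$, that $w_t^*w_t\phi_t=\phi_t$, and that $\|\chi_t-w_t\phi_t\|$ does not increase when $w_t$ changes. Then
\[
\|\chi_t-w_t\phi_t\|_2^2\le2V\int_0^t\|(1-p_s)\chi_s\|_2\,ds .
\]
\end{lemma}

\begin{proof}
Between the changes, $\zeta=\chi-w\phi$ solves \eqref{eqchi} with the additional drift $f=-i(1-p)Kw\phi$. We have $\|f\|_2\le V$. Since $(1-p)w=0$, we also have $\langle\zeta,f\rangle=\langle(1-p)\chi,f\rangle$. Now apply \eqref{eqenergy}, to which the jumps add only nonpositive terms.
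\end{proof}

\begin{proof}[Proof of Theorem \ref{thgen}]
(i) Let $\tilde W$ be the noise of the added lost channels. A control of II in the original game is a control in the $\ep$-game that ignores the added light. Conversely, a control of II in the $\ep$-game is a control in the original game with the memory $\EE\otimes L^2(\mathcal F_T^{\tilde W})\cong\EE$. The controls of I are the same in both games.

Let $\chi$ and $\chi^\ep$ be the two states under the same controls. In Ito's formula for $\E\langle\chi,\chi^\ep\rangle$ all terms cancel, except the damping from the added couplings. By \eqref{eqGM},
\[
\E\langle\chi_t,\chi_t^\ep\rangle=e^{-c\ep^2t}\quad\text{with }0<c\le2d.
\]
Hence $\|\chi_t-\chi^\ep_t\|_2^2\le4dT\ep^2$. By \eqref{eqcont}, the payoffs differ by at most $c_0\ep$. Transferring the controls of I and the strategies of II from Theorem \ref{thmain}, we get
\[
S_\ep-c_0\ep\le S^-\le S^+\le S_\ep+c_0\ep,
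\]
together with the stated guarantee. Since $\ep$ is arbitrary, $S^-=S^+$.

(ii) Let $S^\pm_d$ be the values with the memory $\C^d$. Clearly $S^-\le S^-_d\le S^+_d$, so it suffices to prove $S^+_d\le S^+$.

Take a strategy with the memory $\EE$. Player II can compute its control $K$ and its state $\chi$, and he imitates them as in Lemma \ref{lemcomp} with $m=d$. At each time $t_i=ih$ he chooses, measurably, an isometry $w$ that minimizes $\|\chi_{t_i}-w\phi_{t_i}\|$ and satisfies $ww^*\chi_{t_i}=\chi_{t_i}$.

Such a choice exists. The vector $\chi_{t_i}$ has Schmidt rank at most $d$, so $vv^*\chi_{t_i}=\chi_{t_i}$ for some isometry $v:\C^d\to\EE$. The quantity ${\rm Re}\langle\chi_{t_i},w\phi_{t_i}\rangle$ is then a real linear function of the contraction $v^*w$. Its maximum over contractions is attained at a unitary $o$, and we take $w=vo$. At $t_0=0$ the minimum distance is zero.

For $t\in[t_i,t_{i+1})$ we have $\|(1-p_t)\chi_t\|_2\le\|\chi_t-\chi_{t_i}\|_2\le C\sqrt h$. By Lemma \ref{lemcomp} and \eqref{eqcont}, the payoff changes by at most $Ch^{1/4}$, uniformly in $u$. The imitation is nonanticipating, so $S^+_d\le S^+$.
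\end{proof}

\section{An exactly solvable model: tracking a qubit}
\label{secex}

Let a qubit be observed by the three Pauli detectors with efficiency $\eta\in(0,1)$. Player I applies no Hamiltonian. He announces a direction $u$ on the unit sphere and is paid $J(u)=u\cdot\si$, with $F=0$. Player II may use any joint Hamiltonian of norm at most $V$, so $\QQ=\M$. This is the problem of worst-case filtering. Write $\rho=(\1+r\cdot\si)/2$.

\begin{prop}
Let $0<|r|<1$. For every horizon $T$, the control $u_t=\hat r_t/|\hat r_t|$ is optimal, where $\hat r_0=r$ and
\begin{equation}
\label{eqbloch}
\begin{aligned}
d\hat r={}&-4\hat r\,dt+2\sqrt\eta\,(\1-\hat r\hat r^{\top})\bigl(dY_t-2\sqrt\eta\,\hat r\,dt\bigr)\\
&-2V\sqrt{1-|\hat r|^2}\,\frac{\hat r}{|\hat r|}\,dt .
\end{aligned}
\end{equation}
As $T\to\infty$, the value per unit time tends to
\begin{equation}
\label{eqlam}
\lambda(V,\eta)=\frac{\int_0^\infty y^3\,e^{-(Vy+(1-\eta)y^2)/\eta}\,dy}
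{\int_0^\infty y^2\sqrt{1+y^2}\;e^{-(Vy+(1-\eta)y^2)/\eta}\,dy}.
\end{equation}
\end{prop}

\begin{proof}
Equation \eqref{eqIs} is invariant under rotations. By uniqueness, $S(t,\rho)=s(t,z)$ with $z=|r|$, and convexity gives $s_z\ge0$. Put $n=r/z$. Up to a multiple of $\1$, the gradient is $s_z\,n\cdot\si$. So \eqref{eqh2b} gives $h_2=-2Vs_z\sqrt{1-z^2}$.

This minimum is attained by the motion $\dot\chi=-V(n\cdot\si-z)\chi/\sqrt{1-z^2}$. That vector is orthogonal to $\chi$ and has norm $V$, so it is generated by an admissible Hamiltonian. It gives $\dot r=-2V\sqrt{1-z^2}\,n$. The maximizer in $h_1$ is $u=n$. After normalization, \eqref{eqfilter} becomes \eqref{eqbloch}, and Theorem \ref{thmain} gives the first claim.

In the variable $z$, equation \eqref{eqIs} reads $s_t+\mathcal As+z=0$ with $s(T,\cdot)=0$, where
\[
\mathcal As=2\eta(1-z^2)^2s_{zz}+\Bigl(\frac{4\eta}{z}-4z-2V\sqrt{1-z^2}\Bigr)s_z .
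\]
Put $y=z/\sqrt{1-z^2}$ and $\omega=y^2e^{-(Vy+(1-\eta)y^2)/\eta}$. The diffusion $z_t$ generated by $\mathcal A$ has the scale density $1/\omega$, which is not integrable at either end of $(0,1)$. Its speed measure is proportional to
\[
\omega\,(1-z^2)^{-2}\,dz=\omega\sqrt{1+y^2}\,dy,
\]
which is finite. So the diffusion stays in $(0,1)$ and is ergodic. Since $s$ is bounded, $s(0,z)$ is the mean of $\int_0^Tz_t\,dt$. Thus $s(0,z)/T$ tends to the stationary mean of $z=y/\sqrt{1+y^2}$, which is \eqref{eqlam}.
\end{proof}

The first line of \eqref{eqbloch} is the ordinary Belavkin filter. The optimal correction for all environments of strength $V$ is the single damping term in the second line. As $\eta\to1$, the limit of $\lambda$ is less than $1$ for every $V>0$. It behaves as $1-V^2/12$ for small $V$ and as $3/V$ for large $V$. By contrast, with ideal detectors and a visible opponent without quantum memory, a pure state would be tracked perfectly.

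\section{Games with hidden moves on both sides}
\label{sectwo}

So far II could reconstruct the moves of I. Now let both players have private infinite-dimensional memories $\EE_1$ and $\EE_2$, which in particular allow secret randomization. Let the detection be ideal, and let the initial state be a product $\psi\otimes e_1\otimes e_2$ of unit vectors. The Hamiltonian is
\[
H_0+H_1\otimes A_t+H_2\otimes B_t,\qquad \|H_1\|=\|H_2\|=1 .
\]
Here $A_t$ and $B_t$ are self-adjoint operators on $\EE_1$ and $\EE_2$, with $\|A_t\|\le U$ and $\|B_t\|\le V$, where $U,V>0$. Both are progressively measurable functions of the record only. The reward $J$ is constant.

\begin{theorem}
\label{thtwo}
In this game, for any ideal homodyne scheme, the following hold.

(i) The game has a value:
\[
\mathbf S=\sup_A\inf_B\Pi(A,B)=\inf_B\sup_A\Pi(A,B).
\]

(ii) For each control $A$ and each $m\ge1$ there is a control $A'$ with the memory $\C^m$ such that
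\[
|\Pi(A,B)-\Pi(A',B)|\le\de_m:=2\kappa\,e^{UT}m^{-1/4}\qquad\text{for all }B .
\]

(iii) Regard $\C^d\otimes\C^m$ as the atom, with $\UU$ the ball of radius $U$ in the Hermitian $m\times m$ matrices, and supply the idle detectors required in (b). Then the value $S^{(m)}$ given by Theorem \ref{thgen} satisfies $\mathbf S-\de_m\le S^{(m)}\le\mathbf S$.

The symmetric statements hold for II.
\end{theorem}

So $O(1+UT+\log^+(\kappa/\ep))$ qubits, steered by a finite-dimensional minimax filter, suffice for $\ep$-optimal play against any opponent.

\begin{proof}
Let $\Delta_t$ be the set of finite sequences $\mathbf t=(t_1<\dots<t_k)$ in $(0,t)$, with $k\ge0$. Give it the measure $\mu=\sum_kU^k\,d\mathbf t$, of total mass $e^{Ut}$. Let $\Psi(t,s)$ be the propagator on $\C^d\otimes\EE_2$ for $A=0$. It is defined pathwise, since factoring out the invertible matrix solution of the uncontrolled equation leaves an ordinary differential equation.

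Expanding in the Hamiltonian of I gives
\begin{equation}
\label{eqdyson}
\chi_t=\int_{\Delta_t}a(\mathbf t)\otimes b_t(\mathbf t)\,\mu(d\mathbf t),
\end{equation}
where
\begin{align*}
a(\mathbf t)&=U^{-k}A_{t_k}\cdots A_{t_1}e_1,\\
b_t(\mathbf t)&=\Psi(t,t_k)(-iH_1)\Psi(t_k,t_{k-1})\cdots(-iH_1)\Psi(t_1,0)\,\psi\otimes e_2 .
\end{align*}
The vector $a$ depends only on $A$, and $\|a\|\le1$. The vector $b$ depends only on $B$. Between the times $t_i$, $\|b\|^2$ is an exponential martingale with a bounded integrand, and at these times it does not increase. So $\E\|b\|^2\le1$ and $\E\|b\|^4\le C$.

(i) By \eqref{eqdyson}, $\Pi(A,B)={\rm Re}\,\E\iint\alpha_A\nu_B\,d\mu\,d\mu$, where
\begin{align*}
\alpha_A(\mathbf s,\mathbf t)&=\langle a(\mathbf s),a(\mathbf t)\rangle,\\
\nu_B(\mathbf s,\mathbf t)&=\langle b_T(\mathbf s),Fb_T(\mathbf t)\rangle
+\int_{\max(\mathbf s,\mathbf t)}^T\langle b_t(\mathbf s),Jb_t(\mathbf t)\rangle\,dt ,
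\end{align*}
and the maximum of two empty sequences is $0$. The families $\{\alpha_A\}$ and $\{\nu_B\}$ are bounded in the $L^2$ space of the variables $(Y,\mathbf s,\mathbf t)$.

They are also convex. The control $A\oplus\tilde A$ with the initial vector $\sqrt q\,e_1\oplus\sqrt{1-q}\,e_1$ gives $q\alpha_A+(1-q)\alpha_{\tilde A}$, and a unitary identifies this memory and vector with $(\EE_1,e_1)$. The same applies to $B$.

The closures of the two families are therefore convex and weakly compact. A separately continuous bilinear form on two compact convex sets satisfies the minimax equality \cite{Sion}. Since the families are bounded, passing to norm closures changes neither side. This proves (i).

(ii) The operators
\[
\Gamma_t=\int_{\Delta_t}a(\mathbf t)a(\mathbf t)^*\,\mu(d\mathbf t)
\]
on $\EE_1$ are adapted, continuous and increasing in $t$, with $\tr\Gamma_T\le e^{UT}$. They depend only on $A$. Put $\theta=e^{UT}/m$.

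We select orthonormal vectors as time goes on, starting with $f_1=e_1$. Let $p_t$ be the projection onto the vectors selected so far. Whenever the largest eigenvalue of $(1-p_t)\Gamma_t(1-p_t)$ reaches $\theta$, we add a corresponding unit eigenvector, chosen measurably, and repeat if necessary.

Each added vector satisfies $\langle f_j,\Gamma_Tf_j\rangle\ge\theta$, and $\langle f_1,\Gamma_Tf_1\rangle\ge1$. So fewer than $m$ vectors are added, and there are at most $m$ in all. At all times $\|(1-p_t)\Gamma_t(1-p_t)\|\le\theta$.

The last inequality says that the operator $g\mapsto\int(1-p_t)a\,g\,d\mu$ from $L^2(\Delta_t,\mu)$ to $\EE_1$ has norm at most $\sqrt\theta$. Apply it to each coordinate of $b_t$ in \eqref{eqdyson}. For every $B$ this gives
\[
\|(1-p_t)\chi_t\|_2^2\le\theta\int_{\Delta_t}\E\|b_t\|^2\,d\mu\le e^{2UT}/m .
\]

Let $w_t$ send the $j$th basis vector of $\C^m$ to $f_j$ if $f_j$ has been selected, and to zero otherwise. Put $A'_t=w_t^*A_tw_t$, and start the memory in the first basis vector. The resulting state $\phi_t$ involves only the basis vectors already in use. Hence $w_t^*w_t\phi_t=\phi_t$, and $w_t\phi_t$ is continuous.

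Lemma \ref{lemcomp}, applied to player I with $\C^d\otimes\EE_2$ as the atom, gives
\[
\|\chi_t-w_t\phi_t\|_2^2\le2UT\,e^{UT}m^{-1/2}\le e^{2UT}m^{-1/2}.
\]
Now \eqref{eqcont} proves (ii).

(iii) Idle detectors do not change $\mathbf S$. Indeed, a control that ignores them keeps its guarantee against controls that use them, as one sees by conditioning on their output. By (i), both players have such controls with guarantees arbitrarily close to $\mathbf S$. Finally, $S^{(m)}=\sup_{A'}\inf_B\Pi(A',B)$, where $A'$ ranges over the controls with the memory $\C^m$. So (iii) follows from (ii).
\end{proof}

\section{Conclusions}
\label{secconc}

When moves are hidden, the separation principle can fail for the games of \cite{Kol}. It holds when the opponent has a quantum memory and the undetected light, provided the controller has the Gell-Mann detectors or an auxiliary noise. The state space is then the set of density matrices, and the special homodyne detection of \cite{Kol} supplies both the smoothness and a natural regularization.

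Exact optimality of the minimax filter was proved only for special schemes with losses and initial states of full rank. With ideal Gell-Mann detectors we obtained $\ep$-optimal controls, since the argument that keeps the state away from the boundary needs losses. Is there an exactly optimal control in that case, adapted to the record alone?

The value against a classical opponent with hidden moves is at least the value found here. It would be interesting to know whether such an opponent can match a quantum one after his strength is multiplied by a constant. This would measure Meyer's quantum advantage in real time.

Finally, we do not know whether the number of qubits in Theorem \ref{thtwo} must grow with the horizon.

\begin{thebibliography}{99}

\bibitem{AM} R. J. Aumann and M. Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{BS} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. Asymptotic Anal. 4 (1991), 271--283.

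\bibitem{BB} T. Ba\c{s}ar and P. Bernhard. \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.

\bibitem{Bel} V. P. Belavkin. Quantum stochastic calculus and quantum nonlinear filtering. J. Multivariate Anal. 42 (1992), 171--201.

\bibitem{BvH} L. Bouten and R. van Handel. On the separation principle of quantum control. arXiv:math-ph/0511021.

\bibitem{CR} P. Cardaliaguet and C. Rainer. Stochastic differential games with asymmetric information. arXiv:math/0703155.

\bibitem{Gen} F. Gensbittel. Continuous-time Markov games with asymmetric information. arXiv:1802.08536.

\bibitem{GW} G. Gutoski and J. Watrous. Toward a general theory of quantum games. Proc. 39th ACM STOC (2007), 565--574.

\bibitem{James} M. R. James. Risk-sensitive optimal control of quantum systems. Phys. Rev. A 69 (2004), 032108.

\bibitem{JB} M. R. James and J. S. Baras. Partially observed differential games, infinite-dimensional Hamilton--Jacobi--Isaacs equations, and nonlinear $H_\infty$ control. SIAM J. Control Optim. 34 (1996), 1342--1364.

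\bibitem{JNP} M. R. James, H. I. Nurdin and I. R. Petersen. $H^\infty$ control of linear quantum stochastic systems. IEEE Trans. Automat. Control 53 (2008), 1787--1803.

\bibitem{KW} A. Kitaev and J. Watrous. Parallelization, amplification, and exponential time simulation of quantum interactive proof systems. Proc. 32nd ACM STOC (2000), 608--617.

\bibitem{Kol} V. N. Kolokoltsov. Dynamic quantum games. arXiv:2002.00271.

\bibitem{KolSurv} V. N. Kolokoltsov. Quantum filtering and propagation of chaos for open quantum systems, with applications to quantum feedback control and quantum mean-field games. arXiv:2607.08507.

\bibitem{Kry} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Uraltseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.

\bibitem{LAM} W. Liang, N. H. Amini and P. Mason. Robust feedback stabilization of $N$-level quantum spin systems. arXiv:2007.04211.

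\bibitem{LD} W. Liang and D. Dong. Stabilization of time-varying perturbed quantum systems via reduced filters. arXiv:2511.07949.

\bibitem{Luch} I. A. Luchnikov, S. V. Vintskevich, H. Ouerdane and S. N. Filippov. Simulation complexity of open quantum dynamics: connection with tensor networks. Phys. Rev. Lett. 122 (2019), 160401.

\bibitem{Meyer} D. A. Meyer. Quantum strategies. Phys. Rev. Lett. 82 (1999), 1052--1055.

\bibitem{Sion} M. Sion. On general minimax theorems. Pacific J. Math. 8 (1958), 171--176.

\bibitem{TB} B. M. Terhal and G. Burkard. Fault-tolerant quantum computation for local non-Markovian noise. Phys. Rev. A 71 (2005), 012336.

\bibitem{Uhl} A. Uhlmann. The ``transition probability'' in the state space of a $*$-algebra. Rep. Math. Phys. 9 (1976), 273--279.

\bibitem{Ver} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. Math. USSR Sbornik 39 (1981), 387--403.

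\bibitem{YB} N. Yamamoto and L. Bouten. Quantum risk-sensitive estimation and robustness. arXiv:0709.1682.

\end{thebibliography}

\end{document}
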